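\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,dsfont,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Sign-stability from a bounded range of magnitudes: a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Metzler sign-matrix is known to be sign-stable as soon as its representative with unit magnitudes is Hurwitz stable. We determine, up to a constant factor, how much this test must be enlarged to cover arbitrary sign-matrices. It is shown that a sign-matrix is sign-stable whenever all its representatives with nonzero magnitudes in $[1,C\sqrt{1+d}]$ are Hurwitz stable. Here $C$ is a (very large) absolute constant and $d$ is the largest number of predator-prey pairs sharing a node. The order $\sqrt d$ is optimal, and the range needed for all sign-matrices of order $n$ is $\Theta(\sqrt n)$. The same holds for semistability. For sign-matrices with negative diagonal, a range of at least $n^{0.369}$ is still needed for large $n$; the exact exponent for this subclass is left open. The upper bound rests on a dimension-free inequality which compares any real matrix, under bounded relative changes of its entries, with its nonnegative majorant. Two applications to uncertain linear systems are given.
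\end{abstract}

\begin{keyword}
Sign-stability; Metzler matrices; interval matrices; robust stability
\end{keyword}

\end{frontmatter}

\section{Introduction}

In many models from economics and ecology, the signs of the interactions are more reliable than their strengths. A sign pattern is called sign-stable when every real matrix with that pattern is Hurwitz stable. Quirk and Ruppert \cite{QR} found the basic obstructions, namely positive cycles and cycles of length at least three. Jeffries \cite{J} found a further one, caused by undamped oscillations. A complete characterization is given in \cite{JKD} and an efficient algorithm in \cite{KD}. Since the magnitudes are unrestricted in this theory, it does not tell how unequal they must be before a pattern that is not sign-stable actually loses its stability.

For Metzler patterns, Briat \cite[Section 3]{B} showed that they need not be unequal at all: the pattern is sign-stable if and only if its representative with entries in $\{-1,0,1\}$ is Hurwitz stable. Further work on Metzler sign-matrices can be found in \cite{Cv}. A $3\times3$ example in \cite{B} shows that the test fails for other patterns. This leaves open the possibility that it could be repaired by letting the magnitudes vary in some fixed interval $[1,R]$.

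We show that no fixed interval works in all dimensions, and we find the right order of $R$. It is governed by the largest number $d$ of predator-prey pairs (pairs with $a_{ij}a_{ji}<0$) that share a node. A range $R=C\sqrt{1+d}$ suffices in every dimension, whereas for every $d\ge2$ there is a pattern of order $4d+1$ that requires $R\ge\sqrt d$. In particular, a constant range suffices for all patterns without predator-prey pairs, a class that contains the Metzler ones, and the worst case in dimension $n$ is $\Theta(\sqrt n)$. The patterns attaining this order have some zero diagonal entries. We also construct patterns with negative diagonal that require $R>n^\beta$, for any fixed $\beta<(4-\sqrt2)/7=0.369\ldots$ and all large $n$.

The main difficulty is the upper bound. The classical argument gives a large weight to an offending cycle and treats the other entries as a perturbation; see \cite{QR} and the root-locus version in \cite{G}. These other entries may, however, form a matrix with norm and spectral radius of order $n$. We prove that this cannot be used to hide the cycle. For every real matrix $A$, either the spectral radius of $|A|$ is accounted for, up to a constant, by a negative diagonal entry or by the predator-prey pairs at one node, or a bounded relative change of the entries creates an eigenvalue with real part of that size. The closest results that we know are those of Rump on componentwise distances to singularity, which have a dimension-free constant for a single cycle \cite{Ru1} and a factor of order $n$ for the comparison with a Perron root \cite{Ru2}. The role of predator-prey pairs and short cycles for random magnitudes is studied in \cite{AT,VNC}. Our proof uses Rohn's absolute value equations \cite{Ro}, the color-coding method of Alon, Yuster and Zwick \cite{AYZ}, and two classical facts from potential theory.

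\textbf{Outline:} Definitions and known tools are collected in Section \ref{sec:prel}. The dimension-free inequality is proved in Section \ref{sec:ineq} and the square-root law in Section \ref{sec:range}. Section \ref{sec:neg} treats sign-matrices with negative diagonal, and Section \ref{sec:app} contains the applications.

\textbf{Notations:} Absolute values of vectors and matrices, and inequalities between them, are entrywise. The entrywise product is $A\circ W$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $\rho(A)$ for the spectral radius, $\alpha(A)$ for the largest real part of an eigenvalue, and $A[U]$ for the principal submatrix indexed by $U$. The vector of ones is $\mathds{1}$, the standard basis vectors are $e_i$, and $t^-:=\max\{-t,0\}$.

\section{Preliminaries}\label{sec:prel}

\begin{define}
A \textbf{sign-matrix} is a matrix $S\in\{-1,0,1\}^{n\times n}$. For $R\ge1$, let
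\[
\Q(S):=\{S\circ W:\ W\in(0,\infty)^{n\times n}\},\qquad \Q_R(S):=\{S\circ W:\ W\in[1,R]^{n\times n}\}.
\]
We call $S$ \textbf{sign-stable} if $\alpha(A)<0$ for all $A\in\Q(S)$, and \textbf{$R$-stable} if $\alpha(A)<0$ for all $A\in\Q_R(S)$. \textbf{Sign-semistability} and \textbf{$R$-semistability} are defined in the same way with $\alpha(A)\le0$.
\end{define}

In these terms, the result of \cite{B} says that a $1$-stable Metzler sign-matrix is sign-stable.

\begin{define}
A \textbf{cycle} of length $\ell\ge1$ of a matrix $A$ is a sequence of distinct nodes $(i_0,\ldots,i_{\ell-1})$ whose product $a_{i_0i_1}a_{i_1i_2}\cdots a_{i_{\ell-1}i_0}$ is nonzero. Its sign and its weight are the sign and the absolute value of this product. It is \textbf{forbidden} if it is positive or if $\ell\ge3$. The \textbf{predator-prey degree} of a sign-matrix $S$ is
\[
d(S):=\max_i\#\{j:\ s_{ij}s_{ji}<0\}.
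\]
\end{define}

\begin{define}
A sign-matrix $S$ is a \textbf{predator-prey tree} if $s_{ii}\le0$ for all $i$, $s_{ij}=-s_{ji}$ for all $i\ne j$, and the pairs $\{i,j\}$, $i\ne j$, with $s_{ij}\ne0$ are the edges of a tree on $\{1,\ldots,n\}$.
\end{define}

If $S$ has no forbidden cycle, then each diagonal block of its Frobenius normal form is a predator-prey tree. Indeed, every nonzero off-diagonal entry of such a block lies on a cycle, which must be negative and of length two. The following facts are standard (see \cite{QR,JKD}).

\begin{lemma}\label{lem:tree}
Let $S$ be a predator-prey tree and let $A\in\Q(S)$.
\begin{enumerate}[(a)]
\item If $Ax=\lambda x$ with $x\ne0$ and $\re\lambda\ge0$, then $\re\lambda=0$, and $x_i=0$ whenever $s_{ii}\ne0$.
\item $A$ is nonsingular if and only if the nodes can be partitioned into cycles of $S$.
\item If $S$ has negative diagonal and $A\in\Q_R(S)$, then $|[(sI-A)^{-1}]_{ij}|\le R^{m/2}$ for $\re s\ge0$, where $m$ is the distance from $i$ to $j$ in the tree.
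\end{enumerate}
\end{lemma}
\begin{proof}
On a tree we can choose a positive diagonal matrix $D$ with $D_{jj}/D_{ii}=|a_{ji}/a_{ij}|^{1/2}$ on every edge. The off-diagonal part of $\tilde A:=D^{-1}AD$ is then skew-symmetric, so $\re(z^*\tilde Az)=\sum_ia_{ii}|z_i|^2$ for all $z\in\mathbb{C}^n$. This gives (a). In case (c), it also gives $\|(sI-\tilde A)^{-1}\|\le1$, and the entry to be estimated is at most $D_{ii}/D_{jj}\le R^{m/2}$ in modulus. Finally, all cycles are negative, so all nonzero terms in the expansion of $\det(-A)$ are positive. This gives (b).
\end{proof}

We also need two results from potential theory. The second is the two-constants theorem for a half-disc, in which $\theta$ is the harmonic measure of the semicircle.

\begin{lemma}[Vesentini \cite{V}]\label{lem:ves}
If $B(z)$ is a holomorphic matrix-valued function, then $\alpha(B(z))=\log\rho(e^{B(z)})$ is subharmonic.
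\end{lemma}

\begin{lemma}[{\cite[Section 4.3]{Ra}}]\label{lem:two}
Let $u$ be subharmonic and bounded above on $\{z:\ |z|<r,\ \re z>0\}$. Assume that its upper limits are at most $a$ on the open diameter and at most $b$ on the open semicircle. Then, for $0<x<r$,
\[
u(x)\le(1-\theta)a+\theta b,\qquad\text{where }\theta=\frac4\pi\arctan\frac xr\ge\frac xr.
\]
\end{lemma}

\section{A dimension-free comparison with the nonnegative majorant}\label{sec:ineq}

For $A\in\R^{n\times n}$ and $0\le\kappa\le1$, define
\[
\alpha_\kappa(A):=\max_{W\in[\kappa,1]^{n\times n}}\alpha(A\circ W),\qquad
\sigma(A):=\max_i\max\Big\{a_{ii}^-,\ \Big(\sum_{j\ne i}(a_{ij}a_{ji})^-\Big)^{1/2}\Big\}.
\]
The first quantity is the worst growth rate under relative changes of the entries. The second measures the cycles that are not forbidden. By Perron-Frobenius theory,
\begin{equation}\label{eq:PF}
\rho(B)\le\rho(|A|)\ \text{ if }|B|\le|A|,\qquad [|A|^k]_{ii}\le\rho(|A|)^k,
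\end{equation}
so both quantities are at most $\rho(|A|)$. The goal of this section is a converse with a constant independent of $n$.

\subsection{Preliminary results}

The first lemma bounds the radius of an interval matrix using only the diagonal entries of the inverses. The solvability of the equations in its proof is due to Rohn \cite{Ro}. The additional step is to sum their solutions over all choices of signs.

\begin{lemma}\label{lem:interval}
Let $M,\Delta\in\R^{n\times n}$, $\Delta\ge0$, and $\gamma>0$. Assume that every real $N$ with $|N-M|\le\Delta$ is invertible and satisfies $|[N^{-1}]_{ii}|\ge\gamma$ for all $i$. Then $\rho(\Delta)\le1/\gamma$.
\end{lemma}
\begin{proof}
For $y\in\{-1,1\}^n$, define $F_y:\R^n\to\R^n$ by $F_y(x):=Mx+\diag(y)\Delta|x|$. Given $x,x'$, we can write $|x|-|x'|=T(x-x')$ with $T$ diagonal and $|T|\le I$. Hence
\begin{equation}\label{eq:secant}
F_y(x)-F_y(x')=N(x-x')\quad\text{for some $N$ with }|N-M|\le\Delta.
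\end{equation}
These matrices $N$ form a compact set of invertible matrices, so $\|F_y(x)-F_y(x')\|\ge\varepsilon\|x-x'\|$ for some $\varepsilon>0$. Thus $F_y$ is injective and has closed range. Its range is open by invariance of domain, so $F_y$ is a bijection.

Let $b:=F_{\mathds{1}}(\mathds{1})$, let $x^y$ be the solution of $F_y(x^y)=b$, and set $v:=\sum_y|x^y|$. Since $x^{\mathds{1}}=\mathds{1}$, we have $v>0$. Fix $i$, and let $y'$ be obtained from $y$ by changing the sign of $y_i$. Then
\[
F_y(x^{y'})-F_y(x^y)=F_y(x^{y'})-F_{y'}(x^{y'})=2y_i\,[\Delta|x^{y'}|]_i\,e_i .
\]
Apply \eqref{eq:secant}, multiply by $N^{-1}$ and take the $i$th component. This gives
\[
|x_i^{y'}|+|x_i^y|\ge|x_i^{y'}-x_i^y|\ge2\gamma\,[\Delta|x^{y'}|]_i .
\]
Summing over $y$ yields $v_i\ge\gamma[\Delta v]_i$. Hence $\Delta v\le v/\gamma$ with $v>0$, and $\rho(\Delta)\le1/\gamma$.
\end{proof}

The next lemma shows that short closed walks have small total weight when $\alpha_0$ and $\sigma$ are small. It uses a signed version of color-coding \cite{AYZ}.

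\begin{lemma}\label{lem:walks}
If $\alpha_0(A)\le\delta$ and $\sigma(A)\le\delta$, then $[|A|^k]_{ii}\le(16k\delta)^k$ for all $i$ and all $k\ge1$.
\end{lemma}
\begin{proof}
\textbf{Cycles.} Let $w_\ell(i)$ be the total weight of the cycles of length $\ell$ with $i_0=i$. We first show that
\begin{equation}\label{eq:cycles}
w_\ell(i)\le(4\ell\delta)^\ell .
\end{equation}
Deleting all entries except $a_{ii}$ gives $a_{ii}\le\delta$, while $-a_{ii}\le\sigma(A)\le\delta$. This settles $\ell=1$. Let $2\le\ell\le n$ and $\tau\in\{-1,1\}$, and let $w^\tau$ be the contribution to $w_\ell(i)$ of the cycles of sign $\tau$. It suffices to show that $w^\tau\le(4\ell\delta)^\ell/2$. If $(\ell,\tau)=(2,-1)$, then $w^\tau\le\sigma(A)^2\le\delta^2$, so we may exclude this case.

Give node $i$ the color $\chi_i=0$ and the sign $\epsilon_i=1$. Give every other node $j$, independently and uniformly, a color $\chi_j\in\{1,\ldots,\ell-1\}$ and a sign $\epsilon_j\in\{-1,1\}$. Form $B$ from $A$ by keeping
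\begin{itemize}
\item the entries $a_{jj'}$ with $\chi_{j'}=\chi_j+1$ and $\epsilon_j\epsilon_{j'}a_{jj'}>0$, and
\item the entries $a_{ji}$ with $\chi_j=\ell-1$ and $\tau\epsilon_ja_{ji}>0$,
\end{itemize}
and setting the others to zero. Every cycle of $B$ passes through $i$, has length $\ell$ and has sign $\tau$. If $w$ is their total weight, then
\[
\det(sI-B)=s^{n-\ell}(s^\ell-\tau w).
\]
Since $\tau=1$ or $\ell\ge3$, this polynomial has a root with real part at least $w^{1/\ell}/2$. As $\alpha(B)\le\delta$, we get $w\le(2\delta)^\ell$ for every outcome. On the other hand, a cycle counted in $w^\tau$ survives for exactly one choice of the colors and signs of its $\ell-1$ other nodes. The expectation of $w$ is therefore $w^\tau(2\ell-2)^{1-\ell}$. Thus $w^\tau\le(2\ell)^{\ell-1}(2\delta)^\ell\le(4\ell\delta)^\ell/2$, which proves \eqref{eq:cycles}.

\textbf{Closed walks.} Fix $k$, put $\eta:=4k\delta$, and let $g_m:=\max_j[|A|^m]_{jj}$, so that $g_0=1$. Consider a closed walk $(j_0,\ldots,j_m=j_0)$ with $1\le m\le k$. Let $t_0$ be the last time before $m$ at which it visits $j_0$. As long as $t_r<m-1$, let $t_{r+1}$ be the last time before $m$ at which it visits $j_{t_r+1}$. The nodes $j_{t_0},j_{t_1},\ldots$ form a cycle, and the walk is this cycle with a closed walk, possibly of length zero, inserted at each node. By \eqref{eq:cycles},
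\[
g_m\le\sum_{\ell=1}^m\eta^\ell\sum_{m_1+\cdots+m_\ell=m-\ell}g_{m_1}\cdots g_{m_\ell}.
\]
The Catalan numbers $\mathrm{Cat}_m$ satisfy this recursion with equality for $\eta=1$, because their generating function $f$ satisfies $f(z)=1/(1-zf(z))$. By induction, $g_m\le\mathrm{Cat}_m\,\eta^m\le(4\eta)^m$ for $m\le k$. Taking $m=k$ finishes the proof.
\end{proof}

The previous proof deletes entries, which a bounded range of magnitudes does not allow. The last lemma removes this difficulty.

\begin{lemma}\label{lem:floor}
For $0<\kappa<1/2$, we have $\alpha_0(A)\le\max\{\alpha_\kappa(A),0\}+2\sqrt\kappa\,\rho(|A|)$.
\end{lemma}
\begin{proof}
Fix $W\in[0,1]^{n\times n}$, put $r:=\sqrt{1-\kappa}$, and define
\[
B(z):=A\circ\big(W+(\kappa-z^2)(\mathds{1}\mathds{1}^T-W)\big).
\]
The function $u(z):=\alpha(B(z))$ is continuous, and it is subharmonic by Lemma \ref{lem:ves}. For $|z|\le r$ we have $|\kappa-z^2|\le1$, so $|B(z)|\le|A|$ and $u(z)\le\rho(|A|)$. If $z$ is also purely imaginary, then $\kappa-z^2\in[\kappa,1]$, so $u(z)\le\alpha_\kappa(A)$. Now apply Lemma \ref{lem:two} at $x=\sqrt\kappa<r$, where $B(x)=A\circ W$ and $\theta=\frac4\pi\arcsin\sqrt\kappa\le2\sqrt\kappa$.
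\end{proof}

\subsection{Main result}

From now on we fix the constants
\[
c:=2^{-30},\qquad\kappa:=c^2/4,\qquad C:=4/(\kappa c^2).
\]
They have not been optimized. What matters here is that they do not depend on the dimension.

\begin{theorem}\label{th:ineq}
For every $n$ and every $A\in\R^{n\times n}$,
\[
c\,\rho(|A|)\le\max\{\alpha_\kappa(A),\sigma(A)\}\le\rho(|A|).
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:PF}. For the lower bound, we may assume by homogeneity that $\rho(|A|)=1$. Suppose that $\alpha_\kappa(A)<c$ and $\sigma(A)<c$. By Lemma \ref{lem:floor}, both $\alpha_0(A)$ and $\sigma(A)$ are then at most $\delta:=2c=2^{-29}$.

Fix a node $i$ and a matrix $B=A\circ W$ with $W\in[0,1]^{n\times n}$. The function
\[
h(s):=s\,[(sI-B)^{-1}]_{ii}
\]
is holomorphic for $\re s>\delta$. We show that it is bounded away from zero at $s_0:=1/4+\delta$.

\textbf{The function $h$ omits a half-line.} Let $B_t$ be $B$ with its $i$th row multiplied by $t\in[0,1]$, and let $p_t(s):=\det(sI-B_t)$. Then $p_t=(1-t)p_0+tp_1$, and $h=p_0/p_1$ by Cramer's rule. Since $\alpha(B_t)\le\delta$, we have $(1-t)h(s)+t\ne0$ for all $t\in[0,1]$ and $\re s>\delta$. Hence $h$ takes no value in $(-\infty,0]$ on this half-plane. Its principal square root has positive real part, so
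\[
\phi:=\frac{\sqrt h-1}{\sqrt h+1}=\frac{h-1}{(\sqrt h+1)^2}
\]
is holomorphic there and satisfies $|\phi|\le\min\{1,|h-1|\}$.

\textbf{The function $h$ is close to $1$ for large $s$.} By \eqref{eq:PF} and Lemma \ref{lem:walks},
\[
|[B^k]_{ii}|\le\min\{1,(16k\delta)^k\}\le16k\delta\qquad(k\ge1).
\]
For $|s|\ge2$, the Neumann series gives $|h(s)-1|\le\sum_{k\ge1}16k\delta\,2^{-k}=32\delta=2^{-24}$.

\textbf{Conclusion.} Apply Lemma \ref{lem:two} to $u(z)=\log|\phi(\delta+z)|$ with $r=2$, $x=1/4$, $a=0$ and $b=\log2^{-24}$. This is legitimate because $|\delta+z|\ge2$ on the semicircle. Since $\theta\ge1/8$, we obtain $|\phi(s_0)|\le1/8$, which also holds trivially if $\phi\equiv0$. Consequently,
\[
|[(s_0I-B)^{-1}]_{ii}|=\frac1{s_0}\left|\frac{1+\phi(s_0)}{1-\phi(s_0)}\right|^2\ge\gamma:=\frac{49}{81\,s_0}>2 .
\]
This holds for all $i$ and all $W\in[0,1]^{n\times n}$. The matrices $s_0I-A\circ W$ are exactly the real matrices $N$ with $|N-M|\le\Delta$, where $M=s_0I-A/2$ and $\Delta=|A|/2$. Lemma \ref{lem:interval} gives $1/2=\rho(\Delta)\le1/\gamma<1/2$, a contradiction.
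\end{proof}

\begin{remark}
The term $\sigma(A)$ cannot be dropped, since $\alpha_\kappa(A)\le0$ when the pattern of $A$ is a predator-prey tree. Nor can $\alpha_\kappa(A)$ be replaced with $\alpha(A)$: for $A=I-\mathds{1}\mathds{1}^T$ and $n\ge2$, we have $\alpha(A)=1$, $\sigma(A)=0$ and $\rho(|A|)=n-1$.
\end{remark}

\section{Sign-stability from a bounded range of magnitudes}\label{sec:range}

\subsection{Preliminary results}

We treat separately the two ways in which sign-stability can fail.

\begin{proposition}\label{prop:forb}
If the sign-matrix $S$ has a forbidden cycle and $R\ge C\sqrt{1+d(S)}$, then some matrix in $\Q_R(S)$ has an eigenvalue with real part at least $cR$.
\end{proposition}
\begin{proof}
Put $K:=1/\kappa$ and $d:=d(S)$, and note that $R\ge C\ge K$. Let $A\in\Q(S)$ have magnitude $R$ on the entries of one forbidden cycle $\Gamma$, and magnitude $K$ on its other nonzero entries. Then $\rho(|A|)\ge R$, and $A\circ W\in\Q_R(S)$ for all $W\in[\kappa,1]^{n\times n}$.

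No negative diagonal entry belongs to $\Gamma$. No negative cycle of length two has both of its entries in $\Gamma$, and at most two such cycles through a given node have one entry in $\Gamma$. Therefore
\[
\sigma(A)^2\le K^2(1+d)+2KR\le\Big(\frac{K^2}{C^2}+\frac{2K}{C}\Big)R^2=\Big(\frac{c^4}{16}+\frac{c^2}2\Big)R^2<c^2R^2 .
\]
Thus $\sigma(A)<c\rho(|A|)$, and Theorem \ref{th:ineq} gives $\alpha_\kappa(A)\ge c\rho(|A|)\ge cR$.
\end{proof}

The second case is handled by a quantitative version of the coloring argument of \cite{J,JKD}.

\begin{proposition}\label{prop:res}
If the sign-matrix $S$ has no forbidden cycle and is not sign-stable, then it is not $R$-stable for any $R\ge\max\{1,2\sqrt{d(S)}\}$.
\end{proposition}
\begin{proof}
Passing to a diagonal block of the Frobenius normal form, we may assume that $S$ is a predator-prey tree. Its degrees are at most $d:=d(S)$. Choose $A\in\Q(S)$ and $x\ne0$ with $Ax=\lambda x$ and $\re\lambda\ge0$. If $\lambda=0$, then $S$ itself is singular by Lemma \ref{lem:tree}(b), and we are done.

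Assume that $\lambda\ne0$. Let $U$ be the support of $x$, let $U_1,\ldots,U_m$ be the components of the forest induced on $U$, and let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$. By Lemma \ref{lem:tree}(a), the diagonal of $S$ vanishes on $U$. The equation $Ax=\lambda x$ then shows that every node of $U$ has a neighbor in $U$, and that every node of $\partial U$ has at least two. Contracting each $U_k$ to a point produces a forest on $m+\#\partial U$ nodes with at least $2\,\#\partial U$ edges. Hence $\#\partial U<m$.

Each $S[U_k]$ is a nonzero skew-symmetric sign-matrix, so it has the eigenvalue $\mathrm{i}\omega_k$, where $\omega_k:=\|S[U_k]\|\ge1$. After rooting the tree $U_k$, we can write $S[U_k]=E-E^T$, where $E$ has at most one entry $\pm1$ in each row, at most $d$ in each column, and zeros elsewhere. Thus $\omega_k\le2\|E\|\le2\sqrt d$.

Let $\omega:=\max_k\omega_k$, and form $A'\in\Q_R(S)$ from $S$ by multiplying each block $S[U_k]$ by $\omega/\omega_k$. Let $x^k$ be an eigenvector of $A'[U_k]$ for $\mathrm{i}\omega$, extended by zeros. For any $t\in\mathbb{C}^m$, the vector $x':=\sum_kt_kx^k$ satisfies all rows of $A'x'=\mathrm{i}\omega x'$ outside $\partial U$. The remaining rows are fewer than $m$ homogeneous linear equations in $t$, so they have a nonzero solution. Hence $\mathrm{i}\omega$ is an eigenvalue of $A'$.
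\end{proof}

\subsection{Main results}

\begin{theorem}\label{th:upper}
Let $S$ be a sign-matrix of any order and let $R\ge C\sqrt{1+d(S)}$. The following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is sign-stable.
\item[(b)] $S$ is $R$-stable.
\end{enumerate}
The following are also equivalent:
\begin{enumerate}
\item[(c)] $S$ is sign-semistable.
\item[(d)] $S$ is $R$-semistable.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\Q_R(S)\subset\Q(S)$, (a) implies (b) and (c) implies (d).

\textbf{Proof of (b) $\Rightarrow$ (a).} By Proposition \ref{prop:forb}, $S$ has no forbidden cycle. By Proposition \ref{prop:res}, it is then sign-stable.

\textbf{Proof of (d) $\Rightarrow$ (c).} By Proposition \ref{prop:forb}, $S$ has no forbidden cycle. Its diagonal blocks are therefore predator-prey trees, and Lemma \ref{lem:tree}(a) applies.
\end{proof}

Both equivalences are optimal up to the value of $C$.

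\begin{theorem}\label{th:lower}
Let $d\ge2$.
\begin{enumerate}[(a)]
\item There is a sign-matrix of order $4d+1$ and predator-prey degree $d$ which is $R$-stable if and only if $R<\sqrt d$.
\item There is a sign-matrix of order $d+2$ and predator-prey degree $d$ which is $R$-semistable if and only if $R\le\sqrt d$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of (a).} Let $S$ be a predator-prey tree formed by $d$ paths $0,u_j,v_j,p_j,q_j$, $j=1,\ldots,d$, which share only the node $0$. Its diagonal is $-1$ at the nodes $v_j$ and zero elsewhere. The cycles $(0,u_1)$, $(v_1)$, $(u_j,v_j)$ for $j\ge2$, and $(p_j,q_j)$ for $j\ge1$ partition the nodes. By Lemma \ref{lem:tree}, a matrix $A\in\Q(S)$ therefore fails to be Hurwitz stable if and only if $Ax=\mathrm{i}\omega x$ for some real $\omega\ne0$ and some $x\ne0$ with all $x_{v_j}=0$. The rows $u_j$, $v_j$ and $q_j$ of this equation read
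\[
\mathrm{i}\omega x_{u_j}=a_{u_j0}x_0,\qquad a_{v_ju_j}x_{u_j}+a_{v_jp_j}x_{p_j}=0,\qquad \mathrm{i}\omega x_{q_j}=a_{q_jp_j}x_{p_j}.
\]
They determine $x_{u_j}$, $x_{p_j}$ and $x_{q_j}$ as nonzero multiples of $x_0$, so $x_0\ne0$. The remaining rows $0$ and $p_j$ are then equivalent to
\[
\omega^2=\sum_{j=1}^d|a_{0u_j}a_{u_j0}|\qquad\text{and}\qquad\omega^2=|a_{p_jq_j}a_{q_jp_j}|,\quad j=1,\ldots,d.
\]
For $A\in\Q_R(S)$, these equations force $d\le\omega^2\le R^2$. Conversely, they hold with $\omega=\sqrt d$ when the entries between $p_j$ and $q_j$ have magnitude $\sqrt d$ and the other nonzero entries have magnitude one.

\textbf{Proof of (b).} Take the nodes $0,\ldots,d+1$. Set $s_{0j}=1$ and $s_{j0}=-1$ for $1\le j\le d$, set $s_{0,d+1}=s_{d+1,0}=1$, and let all other entries be zero. The characteristic polynomial of $A\in\Q(S)$ is $s^d(s^2-\sum_ja_{0j}a_{j0})$. The maximum of the sum over $\Q_R(S)$ is $R^2-d$, and the claim follows.
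\end{proof}

\begin{corollary}[Square-root law]\label{cor:law}
Let $R_n$ be the infimum of the numbers $R\ge1$ such that every $R$-stable sign-matrix of order $n$ is sign-stable. Define $R_n'$ in the same way for semistability. Then, for $n\ge9$,
\[
\sqrt{\lfloor(n-1)/4\rfloor}\le R_n\le C\sqrt n\qquad\text{and}\qquad\sqrt{n-2}\le R_n'\le C\sqrt n .
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem \ref{th:upper} and $d(S)\le n-1$. The lower bounds follow from Theorem \ref{th:lower}, after adding a diagonal block $-I$ if needed.
\end{proof}

\section{Sign-matrices with negative diagonal}\label{sec:neg}

The examples of Theorem \ref{th:lower} use zero diagonal entries, whereas a stable Metzler matrix has negative diagonal. We now show that the required range grows polynomially even under this restriction. The construction hides a forbidden cycle by passing it through two filters, one that attenuates low frequencies and one that attenuates high frequencies.

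\subsection{Preliminary result}

\begin{lemma}\label{lem:tri}
Let $T$ be a complex tridiagonal matrix of order $m$. Assume that its off-diagonal entries have modulus at most $R$ and its diagonal entries have modulus at least $\mu\ge2R>0$. Then $T$ is invertible and $R\,|[T^{-1}]_{1m}|\le(2R/\mu)^m$.
\end{lemma}
\begin{proof}
By induction, all pivots of Gaussian elimination have modulus at least $\mu/2$, because $\mu-R^2/(\mu/2)\ge\mu/2$. Hence $|\det T|\ge(\mu/2)^m$. The relevant cofactor is, up to sign, the product of the $m-1$ superdiagonal entries.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:neg}
Let $0<\beta<(4-\sqrt2)/7$. For all sufficiently large $n$, there is a sign-matrix of order $n$ with negative diagonal which is $n^\beta$-stable but not sign-semistable.
\end{theorem}
\begin{proof}
\textbf{Construction.} Since $(4-\sqrt2)/7=1/(2+1/\sqrt2)$, we can choose $b>1/\sqrt2$ with $\beta(2+b)<1$. Then $1/b<2b$, so there are integers $p,q\ge2$ with
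\begin{equation}\label{eq:pq}
q+1<2bp\qquad\text{and}\qquad p+1<bq .
\end{equation}
Put $R:=n^\beta$ and $k:=\lceil R^{2+b}\rceil$. For large $n$ we have $k\ge64R^2$ and $p(k+1)+q\le n$.

Let $S_1$ and $S_2$ be predator-prey trees with negative diagonal. The tree of $S_1$ is a path $1,\ldots,p$ with $k$ leaves attached to each of its nodes, and the tree of $S_2$ is a path $1,\ldots,q$. Define
\[
S:=\begin{bmatrix}S_1&e_pe_1^T\\ e_qe_1^T&S_2\end{bmatrix}.
\]
This sign-matrix has a cycle of length $p+q\ge4$, so it is not sign-semistable by Proposition \ref{prop:forb}. Adding a diagonal block $-I$ brings its order to $n$. It remains to prove that $S$ is $R$-stable.

Let $A\in\Q_R(S)$ have diagonal blocks $A_1,A_2$ and coupling entries $a_1,a_2\in[1,R]$, and let $\re s\ge0$. Both blocks are Hurwitz stable by Lemma \ref{lem:tree}(a), and
\[
\det(sI-A)=\det(sI-A_1)\det(sI-A_2)\,(1-g_1g_2),
\]
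where $g_1:=a_1[(sI-A_1)^{-1}]_{1p}$ and $g_2:=a_2[(sI-A_2)^{-1}]_{1q}$. It suffices to show that $|g_1g_2|<1$.

\textbf{Bounds on the two gains.} Lemma \ref{lem:tree}(c) gives
\[
|g_1|\le R^{(p+1)/2}\qquad\text{and}\qquad|g_2|\le R^{(q+1)/2}.
\]
The diagonal entries of $sI-A_2$ have modulus at least $|s|$, so Lemma \ref{lem:tri} gives
\[
|g_2|\le(2R/|s|)^q\qquad\text{if }|s|\ge2R.
\]
Next, put $\nu:=\max\{|s|,2R\}$ and assume that $|s|\le\sqrt k/4$, so that $\nu\le\sqrt k/4$. Eliminating the leaves from $sI-A_1$ leaves a tridiagonal Schur complement of order $p$. Its off-diagonal entries are unchanged, and each diagonal entry has the form
\[
s+t_0+\sum_{j=1}^k\frac{w_j}{s+t_j},\qquad t_j\in[1,R],\quad w_j\ge1 .
\]
The $k$ fractions lie in a common closed quadrant, and each has modulus at least $2/(3\nu)$. The modulus of the diagonal entry is therefore at least
\[
\frac{k}{\sqrt2}\cdot\frac{2}{3\nu}-\frac{3\nu}2\ge\Big(\frac{\sqrt2}3-\frac3{32}\Big)\frac k\nu\ge\frac k{3\nu}\ge2R .
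\]
By Lemma \ref{lem:tri},
\[
|g_1|\le(6R\nu/k)^p\qquad\text{if }|s|\le\sqrt k/4.
\]

\textbf{Conclusion.} Combining these bounds with $k\ge R^{2+b}$ and $k\ge64R^2$, we obtain
\[
|g_1g_2|\le\begin{cases}
12^p\,R^{(q+1)/2-bp}&\text{if }|s|\le2R,\\
(3/16)^p&\text{if }2R\le|s|\le\sqrt k/4,\\
8^q\,R^{(p+1-bq)/2}&\text{if }|s|\ge\sqrt k/4 .
\end{cases}
\]
Both exponents of $R$ are negative by \eqref{eq:pq}, and $p,q$ do not depend on $n$. All three bounds are thus less than one for large $n$.
\end{proof}

\begin{remark}
For sign-matrices with negative diagonal, Theorems \ref{th:upper} and \ref{th:neg} place the required range between $n^{(4-\sqrt2)/7-o(1)}$ and $C\sqrt n$. We do not know the exact exponent for this subclass.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Time-varying uncertainty}

Stability of the Metzler majorant is a standard sufficient condition for robust stability. Theorem \ref{th:ineq} shows that, when $\sigma$ is below the damping, it is also necessary up to an absolute constant. The assumption on $\sigma(M)$ below holds automatically if $M$ has zero diagonal and no predator-prey pair.

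\begin{proposition}
Let $M\in\R^{n\times n}$ and $\mu>\sigma(M)$. Assume that $-\mu I+M\circ W$ is Hurwitz stable for all $W\in[\kappa,1]^{n\times n}$. Then the Metzler matrix $-\mu I+c|M|$ is Hurwitz stable. Moreover, the system $\dot x=(-\mu I+N(t))x$ is exponentially stable for every measurable $N$ with $|N(t)|\le c|M|$.
\end{proposition}
\begin{proof}
We have $\alpha_\kappa(M)<\mu$, so $c\rho(|M|)<\mu$ by Theorem \ref{th:ineq}. This is the first claim. It provides $v>0$ and $\varepsilon>0$ with $v^T(-\mu I+c|M|)\le-\varepsilon v^T$. The function $V:=v^T|x|$ then satisfies $\dot V\le-\varepsilon V$ almost everywhere along solutions.
\end{proof}

\subsection{Connectivity of ecological communities}

For large random communities with unit self-regulation and $k$ interactions of typical strength $a$ per species, May's stability threshold is $a\sqrt k\approx1$ \cite{M}. If stability is required throughout the range $[\kappa a,a]$, the threshold moves to $ak$ of order one. No choice of signs or of network avoids this.

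\begin{proposition}
Let $S$ be a sign-matrix with zero diagonal and exactly $k>c^{-2}$ nonzero entries in each row, and let $a>0$. For $-I+aS\circ W$ to be Hurwitz stable for all $W\in[\kappa,1]^{n\times n}$, it is sufficient that $ak<1$ and necessary that $ak<1/c$.
\end{proposition}
\begin{proof}
The stability property is equivalent to $a\,\alpha_\kappa(S)<1$. Since $\rho(|S|)=k$ and $\sigma(S)\le\sqrt k<ck$, Theorem \ref{th:ineq} gives $ck\le\alpha_\kappa(S)\le k$.
\end{proof}

\end{document}
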